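# The Optimal Rate–Error Trade-Off of the LMS Algorithm with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the best convergence rate that LMS with heavy-ball momentum can achieve at a prescribed steady-state error. The signals are bounded functions of a stationary ergodic Markov chain whose Poisson equation is solvable in a Banach algebra. The whitened signal is fixed, the gain and the momentum are constant, and performance is the worst case over input covariances with spectrum in $[1/\kappa,1]$, for large $\kappa$. The trade-off is governed by two integer-valued, possibly infinite, orders of the signal. In particular, without an error constraint the optimal rate is of order $\kappa^{-k/(2k-1)}$, so its exponent can only be $1,\frac23,\frac35,\frac47,\dots$ or $\frac12$. All these values occur, and Polyak's exponent $\frac12$ occurs exactly when the outer products of the regressors are determined by their own past.

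## 1. Introduction

The least mean square (LMS) algorithm is stochastic gradient descent for linear filtering. With exact gradients, Polyak's momentum [1] improves the convergence rate from order $1/\kappa$ to order $1/\sqrt\kappa$, where $\kappa$ is the condition number. How much of this survives in LMS has been studied at least since Roy and Shynk [2].

Yuan, Ying and Sayed [3] showed that, for independent data and small gain $\mu$, momentum $\gamma$ amounts to replacing $\mu$ by $\mu/(1-\gamma)$. Gerencsér, Csáji and Sabanis [4] turned to stationary mixing signals. They derived weak limits along the curves $\mu=c(1-\gamma)^2$ and discussed the trade-off between rate and asymptotic covariance. Such limits describe one family of tunings on a fixed problem. They leave open what the best tuning achieves, and for which signals it beats plain LMS.

For independent data, mean-square acceleration was ruled out on examples in [5] and for Gaussian inputs with any spectrum in [6]. Trade-offs under additive white noise were found in [7]. For dependent data, stability is known when $\gamma=O(\mu)$ [8], periodic inputs can cause resonance [9], and shuffled or symmetrized data orders reduce the steady-state error of momentum methods [10].

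Here, we solve the tuning problem for bounded signals satisfying conditions C0 and C1 below. We attach to the whitened signal an *input order* $k$ and a *noise order* $j$, both in $\{1,2,\dots,\infty\}$. For large $\kappa$ and nonzero gradient noise, the best worst-case rate at steady-state excess error at most $\eta$ is, up to constants depending on the whitened signal,

$$
\Theta(\kappa,\eta)\doteq\min\Big\{\kappa^{-\frac{k}{2k-1}},\ \ \big(\eta\,\kappa^{-j}\big)^{\frac1{2j-1}},\ \ \eta^{\frac14}\kappa^{-\frac12}\Big\}. \tag{1}
$$

A term with an infinite order is read as $\kappa^{-1/2}$, and for $\eta=\infty$ only the first term remains. This rate is achieved in mean square, and no constant tuning improves its order even in the almost sure sense (Theorem 4). We deduce exactly when momentum beats plain LMS, and we show that every order occurs (Theorem 5).

The main tool is a Riccati equation that is required to hold only in conditional mean. Its solution is analytic in the square root of the gain, uniformly in the conditioning, and $k$ is the order of vanishing of its residual.

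Several ingredients are borrowed. Poisson correctors are standard in stochastic approximation [11]. The phase averaging in Lemma 5 follows weak-disorder theory [12, 13], and its scalar i.i.d. case is the formula of Matsuda and Ishii [14]. Theorem 5(a) adapts an argument from Kotani theory [15]. The random Thue–Morse blocks in Theorem 5(b) were introduced to slow down heating in driven quantum systems [16, 17].

## 2. Optimal Linear Filtering of Dependent Signals

**[C0]** The process $(s_n)_{n\in\mathbb Z}$ is a stationary ergodic Markov chain with kernel $P$ and marginal law $\pi$. The signals $z_n=z(s_n)\in\mathbb R^d$ and $v_n=v(s_n)\in\mathbb R$ satisfy $\mathbb E[z_nz_n^{\mathrm T}]=I$ and $\mathbb E[z_nv_n]=0$.

For a covariance matrix $0\prec R\preceq I$, put $A\doteq R^{1/2}$. The observed pairs are

$$x_n=Az_n,\qquad y_n=x_n^{\mathrm T}\theta^*+v_n .$$

Thus $\theta^*$ solves the Wiener–Hopf equation, and $z_n$ is the whitened regressor. We write $f_n\doteq f(s_n)$ for functions of the state, and

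$$Z\doteq zz^{\mathrm T},\qquad g\doteq zv,\qquad X\doteq AZA,\qquad \mathcal R_\kappa\doteq\{R:\kappa^{-1}I\preceq R\preceq I\}.$$

**[C1]** The entries of $Z$ and $g$ lie in a Banach algebra $\mathcal B$ of bounded measurable complex functions, which contains the constants, is closed under conjugation, and has $\|f\|_\infty\le\|f\|_{\mathcal B}$. The operator $P$ is bounded on $\mathcal B$, and $I-P$ has a bounded inverse on $\{f\in\mathcal B:\pi f=0\}$.

This covers all functions of finite irreducible chains, periodic or not, and bounded functions of uniformly ergodic chains. It also covers Lipschitz functions of stable linear systems driven by bounded i.i.d. noise.

Let $\mathcal F_n$ be generated by $(s_m)_{m\le n}$, and write $\mathbb E_n\doteq\mathbb E[\,\cdot\,|\mathcal F_n]$. Define, entrywise, $Hf\doteq(I-P)^{-1}(f-\pi f)$ and $K\doteq PH$. Then $Hf=f-\pi f+Kf$, and

$$
\mathfrak m_{n+1}(f)\doteq(Hf)_{n+1}-(Kf)_n=f_{n+1}-\pi f+(Kf)_{n+1}-(Kf)_n \tag{2}
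$$

is a martingale difference. The long-run variance of $f$ is

$$\sigma^2(f)\doteq\mathbb E|\mathfrak m_1(f)|^2=\lim_{N\to\infty}\frac1N\,\mathbb E\Big|\sum_{n=1}^N(f_n-\pi f)\Big|^2 .$$

Here $|\cdot|$ is the Euclidean or Frobenius norm, while $\|\cdot\|$ will denote the operator norm. The degenerate case is a natural one: $\sigma(Z)=\sigma(g)=0$ whenever a finite record is presented in complete passes.

Conditions C0 and C1 are assumed throughout. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the objects in C0 and C1, including $d$.

## 3. Rate and Error of LMS

LMS with gain $\mu>0$ and momentum $0\le\gamma<1$ is

$$\theta_{n+1}\doteq\theta_n+\mu\,x_{n+1}(y_{n+1}-x_{n+1}^{\mathrm T}\theta_n)+\gamma(\theta_n-\theta_{n-1}).$$

Put $\lambda\doteq1-\gamma$ and $\beta\doteq\sqrt\gamma$. The error $\Delta_n\doteq\theta_n-\theta^*$ satisfies

$$
\Delta_{n+1}=(1+\gamma)\Delta_n-\gamma\Delta_{n-1}-\mu X_{n+1}\Delta_n+\mu Ag_{n+1}. \tag{3}
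$$

Let $\Phi_n$ be the matrix that maps $(\Delta_0,\Delta_{-1})$ to $(\Delta_n,\Delta_{n-1})$ when $g=0$. The mean-square rate, the almost sure rate and the steady-state excess error are

$$
r_{\rm ms}\doteq-\limsup_n\frac{\log\mathbb E\|\Phi_n\|^2}{2n},\qquad
r_{\rm as}\doteq-\lim_n\frac{\mathbb E\log\|\Phi_n\|}{n},\qquad
J\doteq\limsup_n\mathbb E|A\Delta_n|^2 .
$$

By the Furstenberg–Kesten theorem, $n^{-1}\log\|\Phi_n\|\to-r_{\rm as}$ almost surely. By Jensen's inequality, $r_{\rm ms}\le r_{\rm as}$. In $J$ we take $\Delta_0=\Delta_{-1}=0$, which is immaterial when $r_{\rm ms}>0$.

As in Polyak's problem, one tuning must serve all covariances with the given spectral bounds. For $\bullet\in\{{\rm ms},{\rm as}\}$ and $0<\eta\le\infty$, define

$$
\rho_\bullet(\kappa,\eta)\doteq\sup_{\mu,\gamma}\Big\{\inf_{R\in\mathcal R_\kappa}r_\bullet\ :\ \sup_{R\in\mathcal R_\kappa}J\le\eta\Big\}.
$$

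Let $\rho^0_\bullet$ be the same quantity with $\gamma=0$. We first record the classical benchmark, in a form that is uniform in $R$.

**Theorem 1: Rate and Error of Plain LMS.** *If $\gamma=0$, $\mu\le c$ and $R\in\mathcal R_\kappa$, then $r_{\rm ms}\ge c\mu/\kappa$ and $J\le C\mu$.*

*Proof.* Put $u_n\doteq A\Delta_n$ and $V_n\doteq|\Delta_n|^2-2\mu u_n^{\mathrm T}(KZ)_nu_n+2\mu u_n^{\mathrm T}(Kg)_n$. The increments of $\Delta_n$ and $u_n$ are $O(\mu(|u_n|+\|g\|_{\mathcal B}))$. Hence (2) gives, for small $\mu$,

$$\mathbb E_nV_{n+1}\le V_n-\mu|u_n|^2+C\mu^2\|g\|_{\mathcal B}^2 .$$

For $g=0$ we have $V_n\asymp|\Delta_n|^2\le\kappa|u_n|^2$, which gives the rate, also conditionally on the past. For general $g$, variation of constants and stationarity then show that $\Delta_n$ has the law of the $n$th partial sum of an $L^2$-convergent series. So $\mathbb E|u_n|^2$ converges, and averaging the inequality over $n$ bounds its limit by $C\mu$. ∎

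## 4. Basic Constraints for Momentum LMS

**Lemma 1.** *Let $\kappa$ be sufficiently large and $\rho\doteq\inf_{\mathcal R_\kappa}r_{\rm as}>0$. Then*

$$\mu\le C\qquad\text{and}\qquad\rho\le C\min\{\lambda,\ \mu/(\kappa\lambda)\}.$$

*Proof.* Take $R=rI$ and put $t\doteq\mu r$. Let $Q_n$ be the matrix solution of (3) with $g=0$, $Q_{-1}=0$ and $Q_0=I$. Let $L$ be the $n\times n$ block tridiagonal matrix with diagonal blocks $(1+\gamma)I$ and off-diagonal blocks $-\beta I$. Let $\mathbf Z\doteq\operatorname{diag}(Z_1,\dots,Z_n)$.

For small $t$, the successive Schur complements of $L-t\mathbf Z$ are $Q_mQ_{m-1}^{-1}$. Hence, as polynomials in $t$,

$$\det Q_n=\det(L-t\mathbf Z)=\det L\,\prod_{l=1}^{nd}(1-t\nu_l),$$

where $\nu_l\ge0$ are the eigenvalues of $\mathbf Z^{1/2}L^{-1}\mathbf Z^{1/2}$. We have $\det L=(1+\gamma+\dots+\gamma^n)^d\ge1$, $\ \frac14\lambda^2I\preceq L\preceq4I$, and $|\det Q_n|\le\|\Phi_n\|^d$.

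For all $x\ge0$, $\ 2\int_{1/2}^1\log|1-rx|\,dr\ge\log^+x-C$. The ordered $\nu_l$ dominate the ordered eigenvalues of $\mathbf Z/4$. Therefore

$$2\int_{1/2}^1\frac dn\,\mathbb E\log\|\Phi_n\|\,dr\ \ge\ \mathbb E\log^+(\mu\|Z_1\|/4)-C .$$

The integrand is bounded above uniformly in $n$ and $r$. If the right side is positive, the reverse Fatou lemma gives some $r\in[\frac12,1]$ with $r_{\rm as}<0$. Hence $\mu\le C$.

Now take $r=1/\kappa$. By the Neumann series, the diagonal entries of $L^{-1}$ are at most $\sum_m\binom{2m}m\gamma^m(1+\gamma)^{-2m-1}=1/\lambda$. So $\sum_l\nu_l\le Cn/\lambda$, and also $\nu_l\le C/\lambda^2$.

If $t\le c\lambda^2$ with $c$ small, then $\log|\det Q_n|\ge-2t\sum_l\nu_l$, whence $\rho\le Ct/\lambda\le C\lambda$. Otherwise $c\lambda^2<t\le C/\kappa$, so $\lambda\le\frac12$. Then $|\det\Phi_n|=\gamma^{nd}$ gives $\rho\le\frac12\log(1/\gamma)\le\lambda\le Ct/\lambda$. ∎

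## 5. State-Space Form and the Noise Order

For $\gamma>0$, introduce

$$h\doteq\sqrt{\mu/\beta},\qquad\delta\doteq\frac{(1-\beta)^2}{\beta h},\qquad\xi_n\doteq(\psi_n,w_n)\doteq\Big(\Delta_n,\ \frac{\Delta_n-\beta\Delta_{n-1}}h\Big).$$

We use these coordinates when $0<\lambda\le h\le h_0$, for a small constant $h_0$. Then $\mu\asymp h^2$ and $\delta\le2\lambda^2/h$. For $g=0$, recursion (3) reads $\xi_{n+1}=T_{n+1}\xi_n$, where $T_{n+1}(\psi,w)=(\psi^+,w^+)$ is given by

$$
w^+=\beta\big(w+\delta\psi-hX_{n+1}\psi\big),\qquad\psi^+=\beta\psi+hw^+ . \tag{4}
$$

Consequently, for vector as well as matrix solutions,

$$
(\psi^+)^{\mathrm T}w^+=\gamma\,\psi^{\mathrm T}w+\gamma\,\psi^{\mathrm T}(\delta I-hX_{n+1})\psi+h\,(w^+)^{\mathrm T}w^+ . \tag{5}
$$

For a vector function $f$, let $\mathcal Lf\doteq RHf-\pi(ZRHf)$, so that $\pi(Z\mathcal Lf)=0$. Define centered functions

$$g^{(1)}\doteq g,\qquad g^{(2m)}\doteq Kg^{(2m-1)},\qquad g^{(2m+1)}\doteq-Z\mathcal Lg^{(2m)} .$$

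**Definition.** The *noise order* $j$ is the least $m$ such that $\sigma(g^{(m)})>0$ for some $0\prec R\preceq I$. Fix such a matrix and call it $R_{\rm no}$. If there is no such $m$, put $j\doteq\infty$ and $R_{\rm no}\doteq I$.

Thus $j=1$ exactly when $\sigma(g)>0$. Powers of $h$ or $\mu$ with an infinite exponent are read as zero.

**Lemma 2.** *Let $0<\lambda\le h\le h_0$. There is a process $\tilde\xi_n=(\tilde\psi_n,\tilde w_n)$, differing from $\xi_n$ by a bounded function of $s_n$, and there are stationary martingale differences $e_n=(e_n^\psi,e_n^w)$, such that*

$$\tilde\xi_{n+1}=T_{n+1}(\tilde\xi_n+e_{n+1}),\qquad|A(\tilde\psi_n-\Delta_n)|\le C\mu,$$

$$|A^{-1}e^\psi_n|+|A^{-1}e_n^w|\le C(h^j+h^2\lambda).$$

*If $j<\infty$, $R=R_{\rm no}$, and $h$ and $\lambda/h$ are sufficiently small, then $\mathbb E|e_n|^2\ge ch^{2j}-Ch^4\lambda^2$.*

*Proof.* A Neumann series, convergent uniformly in $R$, gives a centered solution $f$ of

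$$f=g+\lambda Hf-Zb,\qquad b\doteq\mu\mathcal LKf .$$

With $p_n\doteq\Delta_n-\Delta_{n-1}$, define

$$\tilde p_n\doteq p_n+\mu A(Kf)_n,\qquad\tilde\psi_n\doteq\Delta_n-A^{-1}b_n+\mu A(Kf)_n,$$

$$e_n^p\doteq\mu A\,\mathfrak m_n(f),\qquad e_n^\psi\doteq-\mu A\,\mathfrak m_n(Kf).$$

By (2), $b_{n+1}-b_n=\mu R[\mathfrak m_{n+1}(Kf)-(Kf)_n]$. Hence

$$\tilde\psi_n+e^\psi_{n+1}=\Delta_n-A^{-1}b_{n+1},\qquad\tilde p_n+e^p_{n+1}=p_n+\mu A(Hf)_{n+1}.$$

Since $\gamma Hf+Zb=Kf+g$, recursion (3) becomes

$$\tilde p_{n+1}=\gamma(\tilde p_n+e^p_{n+1})-\mu X_{n+1}(\tilde\psi_n+e^\psi_{n+1}),\qquad\tilde\psi_{n+1}=(\tilde\psi_n+e^\psi_{n+1})+\tilde p_{n+1}.$$

The coordinate change $w=(\beta p+(1-\beta)\psi)/h$ gives the asserted recursion, with

$$e_n^w=\beta hA\big[\beta\,\mathfrak m_n(f)-(1-\beta)\,\mathfrak m_n(Kf)\big].$$

Expanding the Neumann series, and using $Hg=g^{(1)}+g^{(2)}$,

$$f=\sum_{m\ge0}\mu^mg^{(2m+1)}+\lambda(g^{(1)}+g^{(2)})+O(\lambda h),\qquad Kf=\sum_{m\ge0}\mu^mg^{(2m+2)}+O(\lambda).$$

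Also $\mathfrak m_n(g^{(m)})=0$ almost surely for $m<j$. Therefore, up to an error $O(h^{j+1}+h^{j-1}\lambda+h^2\lambda)$, the pair $(A^{-1}e_n^\psi,A^{-1}e_n^w)$ equals

- $(0,\ h^j\mathfrak m_n(g^{(j)}))$ if $j$ is odd,
- $(-h^j\mathfrak m_n(g^{(j)}),\ 0)$ if $j$ is even,
- zero if $j=\infty$.

Both bounds on $e_n$ follow. ∎

## 6. Riccati Equation and the Input Order

For complex symmetric matrices $M$, consider the Riccati maps

$$\mathcal T_n(M)\doteq M(I-hM)^{-1}+hX_n .$$

We seek a function of the state with $M_n=\mathbb E_n\mathcal T_{n+1}(M_{n+1})$. In this section $h$ is a complex variable.

**Lemma 3.** *There is $h_0>0$ such that for every $0\prec R\preceq I$ there are complex symmetric matrices $M,F$ with entries in $\mathcal B$, analytic in $|h|<2h_0$ and bounded there uniformly in $R$, satisfying*

$$
\mathcal T_{n+1}(M_{n+1})-M_n=D_{n+1}\doteq hA\,\mathfrak m_{n+1}(F)\,A, \tag{6}
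$$

$$
\|A^{-1/2}MA^{-1/2}-iI\|\le C|h|, \tag{7}
$$

$$
M=iA+h\big(\tfrac12R+A(KZ)A\big)+O(h^2),\qquad F=Z-I+O(h). \tag{8}
$$

*Proof.* Let $a_1,\dots,a_d$ be the eigenvalues of $A$. For a constant complex symmetric matrix $S$, define $S_A$ in a real orthonormal eigenbasis of $A$ by

$$(S_A)_{pq}\doteq\frac{a_q}{a_p+a_q}\,S_{pq}.$$

Then $S_A+S_A^{\mathrm T}=S$, the matrix $AS_A$ is symmetric, and

$$|S_A|\le|S|,\qquad|A^{1/2}S_AA^{-1/2}|\le|S| .$$

These bounds are what makes the construction uniform in $R$.

The unknowns are $S$ and a centered symmetric matrix $Y$ with entries in $\mathcal B$. Put

$$N\doteq iI+S_A+YA,\qquad M\doteq AN,\qquad F\doteq Z+N(I-hM)^{-1}N^{\mathrm T}.$$

Both $M$ and $F$ are symmetric, and $F=Z-I+i(S+YA+AY)+\mathcal Q$, where

$$\mathcal Q\doteq(N-iI)(N-iI)^{\mathrm T}+hNM(I-hM)^{-1}N^{\mathrm T}.$$

Consider the map $(S,Y)\mapsto(i\pi\mathcal Q,\ hKF)$. On a ball of small radius $r$ about zero, its Lipschitz constant is $O(r+|h|)$. Its value at zero is $O(|h|)$. So it is a contraction of the ball for $|h|<2h_0$, with $r$ and $h_0$ independent of $R$. The fixed point is $O(|h|)$, and it is analytic in $h$ as the uniform limit of the iterates started at zero.

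At the fixed point, $\pi F=0$ and $Y=hKF$. Since $AFA=X+M(I-hM)^{-1}M$,

$$\mathcal T_{n+1}(M_{n+1})-M_n=A\,(Y_{n+1}-Y_n+hF_{n+1})\,A ,$$

and (2) gives (6). The identity $A^{-1/2}MA^{-1/2}-iI=A^{1/2}S_AA^{-1/2}+A^{1/2}YA^{1/2}$ gives (7). Finally, $\mathcal Q=-ihA+O(h^2)$. Hence $S=hA+O(h^2)$ and $Y=hKZ+O(h^2)$, which gives (8). ∎

**Definition.** Write $F=\sum_{m\ge1}h^{m-1}F^{(m)}$. The *input order* $k$ is the least $m$ such that $\sigma(F^{(m)})>0$ for some $0\prec R\preceq I$. Fix such a matrix and call it $R_{\rm in}$. If there is no such $m$, put $k\doteq\infty$ and $R_{\rm in}\doteq I$.

Thus $k$ is the least order of vanishing of $D_n$ at $h=0$, and $k=1$ exactly when $\sigma(Z)>0$. By Cauchy's estimates, almost surely and uniformly in $R$,

$$
\|A^{-1}D_nA^{-1}\|\le C|h|^k\qquad(|h|\le h_0). \tag{9}
$$

## 7. Lyapunov Function for Momentum LMS

Let $h$ be real again. For complex symmetric $M$ with $\operatorname{Im}M\succ0$ and real $\xi=(\psi,w)$, define

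$$\mathcal E_M(\xi)\doteq(w-M\psi)^*(\operatorname{Im}M)^{-1}(w-M\psi).$$

Put $\Gamma_n\doteq\operatorname{Im}M_n$. After decreasing $h_0$, (7) gives $\Gamma_n\succeq A/2$ and

$$
\mathcal E_{M_n}(\xi)\asymp|A^{1/2}\psi|^2+|A^{-1/2}w|^2 . \tag{10}
$$

Let $M'\doteq M_n+D_{n+1}-\delta I=\mathcal T_{n+1}(M_{n+1})-\delta I$. Substitution in (4) gives the first identity below. The second follows by taking imaginary parts in $hM(I-hM)^{-1}=(I-hM)^{-1}-I$.

$$
\begin{aligned}
w^+-M_{n+1}\psi^+&=\beta\,(I-hM_{n+1})(w-M'\psi),\\
\Gamma_{n+1}&=(I-hM_{n+1})(\operatorname{Im}M')(I-hM_{n+1})^* .
\end{aligned}\tag{11}
$$

Hence $\mathcal E_{M_{n+1}}(T_{n+1}\xi)=\gamma\,\mathcal E_{M'}(\xi)$. We measure the difference between $M'$ and $M_n$ by

$$B_{n+1}\doteq\Gamma_n^{-1/2}(D_{n+1}-\delta I)\Gamma_n^{-1/2},\qquad\delta'\doteq\delta\|A^{-1}\| .$$

By (6) and (9), $\|B_{n+1}\|\le C(h^k+\delta')$ and $\|\mathbb E_nB_{n+1}\|\le C\delta'$.

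**Lemma 4.** *Let $0<\lambda\le h$, with $h$ and $\delta'$ sufficiently small. Put $V_n\doteq\mathcal E_{M_n}(\tilde\xi_n)$ and $q_n\doteq\mathbb E_n\mathcal E_{M_n}(e_{n+1})$. Then*

$$\big|\gamma^{-1}\mathbb E_nV_{n+1}-V_n-q_n\big|\le C(h^{2k}+\delta')V_n+\tfrac12q_n .$$

*Proof.* Let $\chi$ and $\hat e$ be the images of $\tilde\xi_n$ and $e_{n+1}$ under the $\mathcal F_n$-measurable map

$$(\psi,w)\mapsto\big(\Gamma_n^{1/2}\psi,\ \Gamma_n^{-1/2}(w-(\operatorname{Re}M_n)\psi)\big).$$

Then $|\chi|^2=V_n$, $\mathbb E_n\hat e=0$ and $\mathbb E_n|\hat e|^2=q_n$. By (11),

$$\gamma^{-1}V_{n+1}=\mathcal E_{iI+B_{n+1}}(\chi+\hat e)=(\chi+\hat e)^{\mathrm T}(I+\Lambda)(\chi+\hat e).$$

Here the real symmetric matrix $\Lambda$ is a fixed smooth function of $B_{n+1}$ that vanishes at zero. Taylor's formula gives

$$\|\Lambda\|\le C(h^k+\delta')\le\tfrac14,\qquad\|\mathbb E_n\Lambda\|\le C(h^{2k}+\delta').$$

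Expand the quadratic form, and use $|\hat e^{\mathrm T}\Lambda\hat e|\le\frac14|\hat e|^2$ and $2|\hat e^{\mathrm T}\Lambda\chi|\le\frac14|\hat e|^2+4\|\Lambda\|^2V_n$. ∎

**Theorem 2: Sufficient Conditions for Momentum LMS.** *There is a constant $\epsilon>0$ such that, if $\kappa\ge1$ and*

$$\mu\le\epsilon,\qquad\mu^k\le\epsilon\lambda,\qquad\kappa\lambda^2\le\epsilon\mu,$$

*then for all $R\in\mathcal R_\kappa$ we have $r_{\rm ms}\ge\lambda/4$ and $J\le C(\mu^j/\lambda+\mu^2)$.*

*Proof.* The assumptions give $\lambda\le h$, $\ h^{2k}\le C\epsilon\lambda$, and $\delta'\le2\lambda^2\sqrt\kappa/h\le2\sqrt\epsilon\,\lambda$. For small $\epsilon$, Lemmas 2 and 4 and (10) yield

$$\mathbb EV_{n+1}\le(1-\lambda/2)\,\mathbb EV_n+C(h^{2j}+h^4\lambda^2).$$

For the homogeneous recursion $e_n=0$, so the last term is absent, and this gives the rate. The bound on $J$ follows from $|A\Delta_n|^2\le C(V_n+\mu^2)$. ∎

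## 8. Necessary Conditions for Momentum LMS

In the next two lemmas $R$ is one of the fixed matrices $I,R_{\rm in},R_{\rm no}$, so $\|A^{-1}\|\le C$. If $\mathbb EY_n$ is bounded, let $\langle Y_n\rangle$ be a fixed Banach limit of the averages $N^{-1}\sum_{n<N}\mathbb EY_n$. This functional is linear and positive, and $\langle Y_{n+1}\rangle=\langle Y_n\rangle$.

**Lemma 5.** *Let $k<\infty$, $R=R_{\rm in}$, and let $\mu$ be sufficiently small. If $r_{\rm as}\ge0$, then $\mu^k\le C_1\lambda$ for a constant $C_1$.*

*Proof.* We may assume $\lambda\le\mu^k$. Then $\delta=O(h^{2k+1})$, and $B\doteq B_{n+1}$ satisfies

$$B=h^k\,\mathfrak m_{n+1}(\hat F)+O(h^{k+1}),\qquad\mathbb E_nB=O(h^{2k+1}),$$

where $\hat F\doteq A^{1/2}F^{(k)}A^{1/2}$ has $\sigma(\hat F)>0$.

*Step 1: volume growth.* Let $(\Psi_n,W_n)$ be the $d\times d$ matrix solution of (4) starting at $(I,0)$. Put $\Omega_n\doteq\Gamma_n^{-1/2}(W_n-M_n\Psi_n)$. By (5), $\Psi_n^{\mathrm T}W_n$ is symmetric, so $\Omega_n^*\Omega_n$ is real. It is positive definite, because each $T_n$ is invertible. Hence $U_n\doteq\overline{\Omega}_n\Omega_n^{-1}$ is unitary.

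Since $\Gamma_n^{1/2}\Psi_n=\frac i2(I-U_n)\Omega_n$, identity (11) gives $\Omega_{n+1}=\beta\,\Xi\,\Omega_n$, with

$$\Xi\doteq\big[\Gamma_{n+1}^{-1/2}(I-hM_{n+1})\Gamma_n^{1/2}\big]\big[I-\tfrac i2B(I-U_n)\big].$$

Let $\ell_n\doteq\log|\det\Omega_n|^2$. By the second identity in (11),

$$\ell_{n+1}-\ell_n=d\log\gamma+2\log\big|\det\big(I-\tfrac i2B(I-U_n)\big)\big|-\log\det(I+\operatorname{Im}B).$$

Expand to second order in $B$. The linear terms have conditional mean $O(h^{2k+1})$. As $B$ is symmetric, $\frac14\operatorname{Re}\operatorname{tr}B^2+\frac12\operatorname{tr}(\operatorname{Im}B)^2=\frac14|B|^2$. Thus

$$
\mathbb E_n(\ell_{n+1}-\ell_n)=d\log\gamma+\tfrac14\mathbb E_n|B|^2+\tfrac14\operatorname{Re}\mathbb E_n\operatorname{tr}\big(BU_nBU_n-2B^2U_n\big)+O(h^{2k+1}). \tag{12}
$$

*Step 2: phase averaging.* By (8), $\Gamma_n=A+O(h^2)$. Therefore $\Xi=I+O(h)$ and $\mathbb E_n\Xi=I-ihA+O(h^2)$. Since $U_{n+1}=\overline\Xi\,U_n\Xi^{-1}$,

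$$U_{n+1}-U_n=O(h),\qquad\mathbb E_nU_{n+1}=U_n+ih(AU_n+U_nA)+O(h^2).$$

In an eigenbasis of $A$, let $\phi(U)$ be an entry of $U$ or a product of two entries. Then

$$\mathbb E_n\phi(U_{n+1})=(1+ih\omega)\phi(U_n)+O(h^2),$$

where $\omega>0$ is a sum of two or four eigenvalues of $A$. Averaging gives $\langle\phi(U_n)\rangle=O(h)$. For fixed $f\in\mathcal B$, the identity $f-\pi f=Hf-PHf$ then gives

$$\langle f_n\phi(U_n)\rangle=(\pi f)\langle\phi(U_n)\rangle+\big\langle(Hf)_{n+1}\big(\phi(U_{n+1})-\phi(U_n)\big)\big\rangle=O(h).$$

*Step 3: conclusion.* Conditional second moments of $\mathfrak m_{n+1}(\hat F)$ are functions of $s_n$ of the form $P(Hf\cdot Hf')-Kf\cdot Kf'$, which lie in $\mathcal B$. So the trace term in (12) is, up to $O(h^{2k+1})$, equal to $h^{2k}$ times a finite sum of terms $\operatorname{Re}f_n\phi(U_n)$. By Step 2 its average is $O(h^{2k+1})$.

Finally, $\ell_n-2d\log\|\Phi_n\|$ is bounded above uniformly in $n$. Hence

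$$-2d\,r_{\rm as}\ \ge\ \langle\ell_{n+1}-\ell_n\rangle=d\log\gamma+\tfrac14\sigma^2(\hat F)\,h^{2k}+O(h^{2k+1}).$$

If $r_{\rm as}\ge0$, this forces $\lambda\ge ch^{2k}$. ∎

**Lemma 6.** *Let $\mathbb E|g_n|^2>0$, let $\mu$ be sufficiently small, and let $\mu^k\le C_1\lambda$. Let $J_*$ be the larger of the values of $J$ at $R=I$ and $R=R_{\rm no}$. Then $J_*\ge c(\mu^j/\lambda+\mu^2)$.*

*Proof.* Assume $J_*<\infty$. Taking $L^2$ norms in (3) with $R=I$ gives $\mu\|g_1\|_{L^2}\le C\sqrt{J_*}$. So $J_*\ge c\mu^2$, and we may assume $j<\infty$. Let $\epsilon_1$ be a small constant.

*Case $\lambda\le\epsilon_1\sqrt\mu$.* Take $R=R_{\rm no}$. The second moments of $\tilde\xi_n$ are bounded, and $h^{2k}+\delta'\le C\lambda$. Averaging Lemma 4 gives

$$\mathbb E|e_1|^2\le C\lambda\,\big\langle|\tilde\psi_n|^2+|\tilde w_n|^2\big\rangle .$$

Apply (5) to $\tilde\xi_n+e_{n+1}$ and average. The terms linear in $e_{n+1}$ in the product $\psi^{\mathrm T}w$ have mean zero, so

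$$h\langle|\tilde w_n|^2\rangle\le\lambda\langle|\tilde\psi_n||\tilde w_n|\rangle+Ch\langle|\tilde\psi_n|^2\rangle+C\,\mathbb E|e_1|^2 .$$

As $\lambda\le h$, this gives $\langle|\tilde w_n|^2\rangle\le C\langle|\tilde\psi_n|^2\rangle+C\,\mathbb E|e_1|^2/h$. Substitute this into the first inequality. For small $\epsilon_1$, the term $C(\lambda/h)\mathbb E|e_1|^2$ is absorbed on the left. By Lemma 2,

$$ch^{2j}/\lambda-Ch^4\le\mathbb E|e_1|^2/\lambda\le C\langle|\tilde\psi_n|^2\rangle\le C(J_*+\mu^2).$$

Together with $J_*\ge c\mu^2$, this proves the claim.

*Case $\lambda>\epsilon_1\sqrt\mu$.* If $j\ge3$, then $\mu^j/\lambda\le C\mu^2$ and we are done. Let $j\le2$. Since $g^{(1)}$ and $g^{(2)}$ do not depend on $R$, we may take $R=I$. Write (3) as

$$(\Delta_{n+1}-2\Delta_n+\Delta_{n-1})+\lambda(\Delta_n-\Delta_{n-1})+\mu Z_{n+1}\Delta_n=\mu g_{n+1}.$$

Fix a nonzero real $\varphi\in C_c^\infty(0,1)$ and put $\varphi_n\doteq\varphi((n-n_0)/N)$. Multiply by $\varphi_n$, sum by parts, and let $n_0\to\infty$. This gives

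$$\mu\,\Big\|\sum_n\varphi_ng_{n+1}\Big\|_{L^2}\le C\sqrt{J_*}\,(N^{-1}+\lambda+\mu N).$$

By (2), the sum equals $\sum_n\varphi_n\mathfrak m_{n+1}(g)+\sum_n(\varphi_n-\varphi_{n-1})(Kg)_n$.

If $j=1$, its norm is at least $c\sqrt N$ for large $N$. Choose $N\doteq\lceil\lambda/\mu\rceil$, which is large when $\mu$ is small.

If $j=2$, the first sum vanishes. Applying (2) to $Kg$ shows that the norm is at least $cN^{-1/2}-CN^{-1}$. Choose $N\doteq\lceil N_0/\lambda\rceil$ with a large constant $N_0$.

In both cases $N^{-1}+\mu N\le C\lambda$, and we obtain $J_*\ge c\mu^j/\lambda$. ∎

**Theorem 3: Necessary Conditions for Momentum LMS.** *Let $\kappa$ be sufficiently large. Every tuning with $\inf_{\mathcal R_\kappa}r_{\rm as}>0$ satisfies $\mu\le C$ and $\mu^k\le C\lambda$. If $\mathbb E|g_n|^2>0$, it also satisfies*

$$\sup_{\mathcal R_\kappa}J\ge c\,(\mu^j/\lambda+\mu^2).$$

*Proof.* Lemma 1 gives $\mu\le C$. Choose a constant $t\in(0,1]$ such that $t\mu$ is small enough for Lemmas 5 and 6. Multiplying $\Delta_n$ by $\sqrt t$ in (3) shows that $(\mu,\gamma,tR)$ and $(t\mu,\gamma,R)$ have the same rates and the same $J$. For large $\kappa$, the class $\mathcal R_\kappa$ contains $tI$, $tR_{\rm in}$ and $tR_{\rm no}$. Apply Lemma 5 and then Lemma 6 with gain $t\mu$. ∎

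## 9. Comparing the Optimal Tunings with and without Momentum

**Theorem 4: The Optimal Rate–Error Trade-Off.** *Assume C0 and C1. There are positive constants $\kappa_0,c,C$ such that*

$$c\,\Theta(\kappa,\eta)\le\rho_{\rm ms}(\kappa,\eta)\le\rho_{\rm as}(\kappa,\eta)\le C\,\Theta(\kappa,\eta)$$

*for all $\kappa\ge\kappa_0$, with $\Theta$ as in (1). This holds for $\eta=\infty$ and, if $\mathbb E|g_n|^2>0$, for every $\eta>0$. The lower bound is attained by a tuning with*

$$1-\gamma\asymp\Theta(\kappa,\eta),\qquad\mu\asymp\kappa\,(1-\gamma)^2 .$$

*Proof.* Take $\lambda\doteq c_0\Theta$ and $\mu\doteq\kappa\lambda^2/\epsilon$, with $\epsilon$ from Theorem 2. For finite orders, (1) gives

$$\mu\le\frac{c_0^2}\epsilon,\qquad\frac{\mu^k}\lambda\le\frac{c_0^{2k-1}}{\epsilon^k},\qquad\frac{\mu^j}\lambda\le\frac{c_0^{2j-1}}{\epsilon^j}\,\eta,\qquad\mu^2\le\frac{c_0^4}{\epsilon^2}\,\eta .$$

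An inequality involving an infinite order is not needed. For a small constant $c_0$, Theorem 2 gives $J\le\eta$ and $r_{\rm ms}\ge c_0\Theta/4$ on $\mathcal R_\kappa$.

Conversely, take any admissible tuning with $\rho\doteq\inf_{\mathcal R_\kappa}r_{\rm as}>0$. Lemma 1 gives $\rho\le C\lambda$ and $\rho\lambda\le C\mu/\kappa$. Hence, for each finite $m\in\{k,j\}$,

$$\rho^2\le\frac{C\mu}\kappa,\qquad\rho^{2m-1}\le C\,\frac{(\rho\lambda)^m}\lambda\le C\kappa^{-m}\,\frac{\mu^m}\lambda .$$

By Theorem 3, $\mu\le C$, $\ \mu^k/\lambda\le C$, $\ \mu^j/\lambda\le C\eta$ and $\mu^2\le C\eta$. Substituting these gives $\rho\le C\Theta$. ∎

So the synchronization of gain and momentum used in [4] is optimal up to constants for every signal considered here, provided that the ratio $\mu/(1-\gamma)^2$ is taken of order $\kappa$.

**Corollary.** *Under C0 and C1, for $\kappa\ge\kappa_0$ and either notion of rate:*

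*(a) Without an error constraint, the speed-up $\rho_\bullet/\rho^0_\bullet$ is of order $\kappa^{(k-1)/(2k-1)}$, read as $\sqrt\kappa$ for $k=\infty$. It is bounded if $\sigma(Z)>0$, and at least $c\kappa^{1/3}$ if $\sigma(Z)=0$.*

*(b) Let $\mathbb E|g_n|^2>0$ and $\eta\le1$. If $\sigma(g)>0$, then $\rho_\bullet\asymp\rho_\bullet^0\asymp\eta/\kappa$. If $\sigma(g)=0$, the speed-up is at least $c\,\eta^{-1/6}$.*

*Proof.* Theorem 1 gives $\rho_\bullet^0\ge c\min\{1,\eta\}/\kappa$. Lemma 1 and Theorem 3 with $\lambda=1$ give $\rho_\bullet^0\le C\min\{1,\sqrt\eta\}/\kappa$. Compare these with (1), and note that $\rho_\bullet^0\le\rho_\bullet$. ∎

## 10. Signals of Each Order

**Theorem 5: Attainable Orders.**

*(a) Under C0 and C1, $k=\infty$ if and only if $Z_1$ is almost surely a function of $(Z_n)_{n\le0}$.*

*(b) In every dimension, every finite input order is attained by a finite irreducible chain.*

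*(c) For $d=1$, every finite input order, and likewise every finite noise order, is attained by a finite irreducible aperiodic chain.*

By (a), periodic inputs have $k=\infty$. A nonconstant strongly mixing process $(Z_n)$ is not determined by its past, so it misses Polyak's rate by a power of $\kappa$. By (c), this power can be arbitrarily small, even under geometric mixing.

*Proof of (a).* Let $k=\infty$ and take $R=I$. Almost surely, $D_n=0$ for all $n$ and all complex $|h|<h_0$. In terms of $G_n(h)\doteq(I-hM_n)^{-1}$, equation (6) becomes $G_{n+1}+G_n^{-1}=2I-h^2Z_{n+1}$. For small $t>0$, put $G_n^+\doteq G_n(it)$ and $G_n^-\doteq G_n(-it)^{-1}$. By (8), $\|G_n^\pm\|\le1-t/2$, and

$$G_n^+=(2I+t^2Z_{n+1}-G_{n+1}^+)^{-1},\qquad G_n^-=(2I+t^2Z_n-G^-_{n-1})^{-1}.$$

For $\operatorname{Re}\tau>0$ and $Z\succeq0$, the map $G\mapsto(2I+\tau Z-G)^{-1}$ preserves the ball $\|G\|\le1$, because the matrix being inverted has Hermitian part at least $I$. Truncate either continued fraction above by the value zero at depth $N$. By the resolvent identity, the error is at most $(1-t/2)^N$.

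Hence $(Z_n)_{n\le0}$ determines $G_0^-$ for all small $t$. By analyticity of $G_0(h)$, it also determines $G_0^+$.

By Vitali's theorem, the truncated fractions for $G_n^+$ converge on $\operatorname{Re}\tau>0$ to analytic functions $\mathsf G_n(\tau)$ of norm at most one, with $\mathsf G_n(t^2)=G_n^+$. So the past determines $\mathsf G_0$. Since $\mathsf G_0^{-1}=2I+\tau Z_1-\mathsf G_1$, it determines

$$Z_1=\lim_{\tau\to+\infty}\tau^{-1}\mathsf G_0(\tau)^{-1}.$$

All these operations are measurable.

Conversely, suppose that the past determines $Z_1$. Let $\mathcal B_1$ consist of those $f\in\mathcal B$ for which every $f_n$, $n\ge0$, is $\mathcal F_0$-measurable up to null sets. This is a unital subalgebra, closed in $\mathcal B$ under uniform limits, and it contains the entries of $Z$.

For $f\in\mathcal B_1$ we have $(Pf)_n=f_{n+1}$ almost surely, so $P$ preserves $\mathcal B_1$. So does $H$. Indeed, $Hf-\sum_{m<n}P^m(f-\pi f)=P^nHf$, and $N^{-1}\sum_{n<N}P^nHf=N^{-1}(I-P^N)H^2f$ tends to zero uniformly.

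The iteration in Lemma 3 therefore stays in $\mathcal B_1$. Thus $\mathfrak m_{n+1}(F)=(HF)_{n+1}-(PHF)_n=0$ for every $R$, and $k=\infty$. ∎

*Proof of (b).* Choose two words $a_1,b_1$ of equal length whose letters are vectors $z\in\mathbb R^d$. We require that $zz^{\mathrm T}$ has average $I$ over the concatenation $a_1b_1$, but different sums over $a_1$ and $b_1$. For example, list the coordinate vectors, scaled by $\sqrt{d/2}$ in $a_1$ and by $\sqrt{3d/2}$ in $b_1$.

Put $a_{m+1}\doteq a_mb_m$ and $b_{m+1}\doteq b_ma_m$, and let $l_m$ be the length of $a_m$. Concatenate independent fair choices between $a_m$ and $b_m$. The current word and the position in it form a finite irreducible chain, which we take stationary. We claim that $k=m$.

For a word $a$, let $\mathcal T_a$ be the composition of the Riccati maps of its letters, so that $\mathcal T_{ab}=\mathcal T_a\circ\mathcal T_b$. The two terminal states have the same transition law, so by (6) they share one value $M^\circ=iA+O(h)$ of $M$. Transitions inside a word are deterministic and have $D_n=0$. On entering a word,

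$$D_n=\pm\mathsf E_m(M^\circ),\qquad\mathsf E_m\doteq\tfrac12(\mathcal T_{a_m}-\mathcal T_{b_m}).$$

Write $\mathcal T_{a_m}=\mathrm{id}+\mathsf S_m+\mathsf E_m$ and $\mathcal T_{b_m}=\mathrm{id}+\mathsf S_m-\mathsf E_m$. These maps are analytic in $(h,M)$, and $\mathsf S_m(M)=hl_m(M^2+R)+O(h^2)$.

We show by induction that $\mathsf E_m=h^m\mathsf V_m+O(h^{m+1})$, with $\mathsf V_m(iA)\ne0$. For $m=1$, the map $\mathsf V_1$ is a nonzero constant. Taylor expansion of the two compositions gives, with primes denoting derivatives in $M$,

$$\mathsf E_{m+1}=\mathsf E_m'\mathsf S_m-\mathsf S_m'\mathsf E_m+O(h^{m+2}).$$

Since $M^2+R$ vanishes at $iA$,

$$\mathsf V_{m+1}(iA)=-il_m\big(A\mathsf V_m(iA)+\mathsf V_m(iA)A\big)\ne0 .$$

So the residual vanishes to order exactly $m$, for every $R$. ∎

*Proof of (c).* An i.i.d. input with nonconstant $Z$ has $k=1$. For $m\ge2$, use the states $0,\dots,m$. From $0$ the chain moves to $0$ or $1$ with equal probabilities. From $1$ it runs through $2,\dots,m$ and returns to $0$. Let $Z(0)\doteq1$ and $Z(l)\doteq1+\alpha_l$, with a small vector $\alpha\in\mathbb R^m$ to be chosen.

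Rescaling $M$ and $h$ reduces every scalar $R$ to $R=1$. Write $\mathcal T_{[l]}$ for the Riccati map of state $l$. The map $\mathcal T_{[0]}$ fixes $M_*\doteq h/2+i\sqrt{1-h^2/4}$. Put

$$\zeta\doteq\mathcal T_{[1]}\circ\dots\circ\mathcal T_{[m]}(M_*)-M_* .$$

For $h=it$, we have $\zeta/i=\sum_{p\ge1}\zeta_p(\alpha)t^p$. The $\zeta_p$ are real polynomials with $\zeta_p(0)=0$ and $\zeta_1=\sum_l\alpha_l$. At $\alpha=0$,

$$\partial(\zeta/i)/\partial\alpha_l=t\,\varrho^{\,l-1},\qquad\varrho\doteq(1-hM_*)^{-2}=1-2t+O(t^2).$$

A nonzero polynomial of degree less than $m$ cannot vanish to order $m$ at $\varrho=1$. So $\alpha\mapsto(\zeta_1,\dots,\zeta_m)$ has an invertible derivative at zero. By the inverse function theorem, there is a small $\alpha$ with $\zeta_1=\dots=\zeta_{m-1}=0\ne\zeta_m$. Then $Z>0$ and $\pi Z=1$, and we take $z\doteq\sqrt Z$.

Let $M_*+y$ be the value of $M$ at state $0$, so that $y=O(h)$. Within distance $O(h)$ of $i$, each Riccati map has derivative $1+2ih+O(h^2)$. Hence the two values of $D_n$ on a transition from $0$ are

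$$(2ih+O(h^2))\,y\qquad\text{and}\qquad\zeta+\big(2i(m+1)h+O(h^2)\big)\,y .$$

They sum to zero, so they equal $\mp\zeta\,(1+O(h))/(m+2)$. All other transitions have $D_n=0$. Thus $k=m$.

For the noise order, take $z\equiv1$. Let $v_n$ be the $(m-1)$th backward difference of i.i.d. fair signs, with the last $m$ signs as the state. If $u_n=f_n-f_{n-1}$ with $f$ centered, then $(Ku)_n=-f_n$ and $(Hu)_n=-f_{n-1}$. So for $p\le m$, the function $g^{(p)}$ is a nonzero multiple of a delayed $(m-p)$th difference of the signs. Its long-run variance is zero for $p<m$ and positive for $p=m$. Thus $j=m$. ∎

## 11. Summary

- For bounded signals satisfying C0 and C1, and large $\kappa$, formula (1) gives the best worst-case rate of Momentum LMS at every error level, over all constant gains and momenta.
- At error levels $\eta\le1$, momentum and plain LMS are equivalent up to constants exactly when the (nonzero) gradient noise has nonzero long-run variance.
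- Without an error constraint, the rate exponent lies in $\{1,\frac23,\frac35,\dots\}\cup\{\frac12\}$. Each value occurs, and $\frac12$ characterizes inputs whose outer products are determined by their past.
- The constants depend on the whitened signal, and their dependence on its dimension and memory was not tracked. The impossibility results concern one tuning for the whole class $\mathcal R_\kappa$. Unbounded signals, signals violating C1, and time-varying parameters are not covered.
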